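# The Convergence Rate of Monadic Datalog on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations a monadic datalog program needs, in the worst case, to reach its fixed point on finite unranked labeled trees with $n$ nodes. We show that this number is either (a) polylogarithmic, or (b) at least $2^{(\log n)^\varepsilon}$ for some $\varepsilon>0$ and all large $n$. On ordered trees, no single $\varepsilon$ works for all programs. There, deciding between (a) and (b) is EXPTIME-complete without the *descendant*-axis and 2EXPTIME-complete with it. In contrast, for every fixed integer $p\ge 11$ it is undecidable whether $O(n^{1/p})$ iterations suffice on ordered trees. The alphabet is part of the input, and rule bodies need not be connected.

## 1 Introduction

Monadic datalog on finite trees is well suited to static analysis. Frochaux, Grohe, and Schweikardt [10] proved that query containment is EXPTIME-complete, and with the *descendant*-axis it is 2EXPTIME-complete [10, 11]. These results concern the fixed point of a program. We study the number of iterations that lead to it, that is, the number of parallel rounds of bottom-up evaluation.

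This number is at most linear in the size of the tree. Whether it is constant is the *boundedness problem*. Cosmadakis et al. [8] proved this problem decidable for monadic datalog on arbitrary structures. Blumensath, Otto, and Weyer [4] did so for monadic second-order (MSO) fixed points on trees, and Mazowiecki et al. [15] studied it on trees over infinite alphabets. To our knowledge, the range between constant and linear has not been investigated on trees. One might expect a simple picture, since the number of answers of an MSO query on trees grows either like $\Theta(n^k)$, for a computable integer $k$, or exponentially [12].

Convergence rates turn out to be far more varied. On ordered trees they include $(\log n)^k$, the intermediate rates $2^{\Theta((\log n)^{1/k})}$, and $n^\alpha$ for certain transcendental $\alpha$. Nevertheless, there is a gap above the polylogarithmic rates, and deciding on which side of it a program lies has the same complexity as containment. The gap and its decidability extend to MSO fixed points on finite trees, which takes the finite-tree case of [4] from constant to polylogarithmic bounds. On the other hand, the bound $O(n^{1/p})$ is undecidable on ordered trees for each integer $p\ge11$.

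Section 2 introduces the notation. Section 3 states the results and explains the proof ideas and their origins. Complete proofs are given in the appendix.

## 2 Trees, Monadic Datalog, and Convergence Rates

Alphabets $\Sigma$ and trees are finite, and logarithms have base 2.

**Trees.** We use the schemas of [10]. Ordered trees are represented over $\tau_{GK}=\{\mathbf{fc},\mathbf{ns},\mathbf{root},\mathbf{leaf},\mathbf{ls}\}$ (first child, next sibling, root, leaf, last sibling). Unordered trees are represented over $\tau_u=\{\mathbf{child}\}$. Superscripts add further predicates, such as the descendant relation $\mathbf{desc}$. The predicates $\mathbf{label}_a$, for $a\in\Sigma$, are always available.

**Monadic datalog.** An mDatalog$(\tau)$-program $\mathcal P$ is a datalog program over $\tau$ whose intensional predicates are unary. As in [10, 13], rule bodies may be disconnected. A program is in *tree marking normal form* (TMNF) if each rule has one of the forms
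$$X(x)\leftarrow R(x,y),Y(y)\qquad X(x)\leftarrow R(y,x),Y(y)\qquad X(x)\leftarrow Y(x),Z(x).$$

**Convergence rates.** Let $\mathcal T_{\mathcal P}$ be the immediate consequence operator. The *stage* of a derivable fact on a tree $T$ is the least $i$ such that the fact belongs to $\mathcal T_{\mathcal P}^i(\mathit{atoms}(T))$. The *convergence rate* $\mathrm{it}_{\mathcal P}(n)$ is the largest stage that occurs on a $\Sigma$-labeled tree with at most $n$ nodes.

## 3 Convergence of Monadic Datalog on Trees

We begin with examples of rates.

**Theorem 1.** *For all integers $k\ge1$, $a\ge2$, $b\ge1$, each of the following is the convergence rate of an mDatalog$(\tau_{GK})$-program on ordered trees:*

- *(a) $\Theta((\log n)^k)$;*
- *(b) $\Theta(n^\alpha)$, where $\alpha=\log a/\log(ab)$;*
- *(c) $2^{\Theta((\log n)^{1/k})}$.*

The exponents in (b) include all rationals in $(0,1]$ and the transcendental number $1/\log 6$. Part (c) adapts Simon's distance automata of growth $n^{1/k}$ [18], applied to the branches of a tree.

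Our main decision problem is the following.

> **Polylogarithmic convergence for mDatalog$(\tau)$**
> *Input:* An alphabet $\Sigma$ and an mDatalog$(\tau)$-program $\mathcal P$.
> *Question:* Is $\mathrm{it}_{\mathcal P}(n)=O((\log n)^k)$ for some $k$?

**Theorem 2.** *On ordered trees, polylogarithmic convergence is EXPTIME-hard for mDatalog$(\tau_{GK})$ and 2EXPTIME-hard for mDatalog$(\tau_{GK}^{\mathbf{child},\mathbf{desc}})$.*

Our first main result gives the gap, together with matching upper bounds.

**Theorem 3.** *On ordered trees, every mDatalog$(\tau_{GK}^{\mathbf{child},\mathbf{desc}})$-program $\mathcal P$ satisfies exactly one of the following:*

- *(a) $\mathrm{it}_{\mathcal P}(n)=O((\log n)^k)$ for some $k$;*
- *(b) $\mathrm{it}_{\mathcal P}(n)\ge 2^{(\log n)^\varepsilon}$ for some $\varepsilon>0$ and all sufficiently large $n$.*

*Which case holds is decidable in 2EXPTIME, and in EXPTIME for programs without $\mathbf{desc}$.*

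By Theorem 1(c), $\varepsilon$ must depend on the program.

*Proof (sketch).* There are four steps.

1. We express stages as distances in graphs attached to the trees of a regular language. This is related to the dependency paths of [4].
2. We describe these trees by terms of polylogarithmic height. Each distance $d$ is assigned a *rank* $\rho$, a variant of the Strahler number (see [9]). On terms of height $h$ it satisfies $2^\rho\le d\le O(h)^\rho$.
3. We decide by a game whether the rank is bounded. If it is, (a) holds. The game adapts Bojańczyk's limitedness game [5], which builds on work of Colcombet and Löding [7].
4. If the rank is unbounded, a finite-memory winning strategy yields terms of rank at least $M$ and height polynomial in $M$. This gives (b). ∎

**Corollary 4.** *Theorem 3 also holds for mDatalog$(\tau_u^{\mathbf{root},\mathbf{leaf},\mathbf{desc}})$ on unordered trees. The dichotomy and its decidability also hold, on finite trees, for the simultaneous least fixed point of any MSO formulas $\varphi_i(X_1,\dots,X_m,x)$, $1\le i\le m$, that are positive in $X_1,\dots,X_m$.*

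Our second main result shows that polynomial bounds behave differently.

**Theorem 5.** *For every fixed integer $p\ge11$, it is undecidable whether a given mDatalog$(\tau_{GK})$-program $\mathcal P$ satisfies $\mathrm{it}_{\mathcal P}(n)=O(n^{1/p})$ on ordered trees.*

We construct a program that can exceed this bound only on trees in which some branch approximately simulates a counter machine. Representing a counter by two opposite weights is familiar from min-plus automata [1, 2]. The new difficulty is that the counters are now logarithms of running times, and that unbalanced trees distort them. An averaging argument finds a branch with small distortion, and the machine is designed to tolerate the remaining error.

**Corollary 6.** *Given two equivalent mDatalog$(\tau_{GK})$-queries on ordered trees, with programs $\mathcal P_1$ and $\mathcal P_2$, it is undecidable whether $\mathrm{it}_{\mathcal P_1}=O(\mathrm{it}_{\mathcal P_2})$.*

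**Open Question.** Our results do not settle the decidability of the bounds $O(\log n)$, $n^{o(1)}$, and $O(n^{1/p})$ for $2\le p\le10$.

# APPENDIX

- Appendix A introduces walk grammars and proves Theorem 1.
- Appendix B proves Theorem 2.
- Appendix C proves Theorem 3 and Corollary 4.
- Appendix D proves Theorem 5 and Corollary 6.

## A Programming a Rate: Proof of Theorem 1

### A.1 Walk grammars

A *walk grammar* $G$ has a start nonterminal, finitely many productions of the shape $A\to(A_1,\dots,A_m)$ with $m\ge0$, and a finite nonempty set of *modes*. Different productions may have the same shape. For each mode, a production carries a possibly empty list of disjoint nonempty subsets of $\{1,\dots,m\}$, called *groups*. A production may also *restart* some of the modes for which its list is empty.

A *$G$-tree* is a derivation tree whose nodes are labeled by productions. An *$i$-walk* from a node $v$ consists of $v$ and, for each group of $v$ in mode $i$, an $i$-walk from one child in that group. Its *ends* are its nodes with an empty list.

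Let $w_i(v)$ be the least number of nodes, and $\ell_i(v)$ the least number of ends, of an $i$-walk from $v$. Thus $\ell_i(v)=1$ if the list is empty, and otherwise
$$\ell_i(v)=\sum_{\text{groups }\Gamma}\ \min_{u\in\Gamma}\ \ell_i(u).$$
We write $\lambda(v)$ for the number of leaves of the subtree at $v$.

A pair $(v,i)$ is a *start* if $v$ is the root or the parent of $v$ restarts $i$. Let $\mathrm{val}(T)$ be the minimum of $w_i(v)$ over all starts. Let $\mathrm{val}_G(n)$ be the maximum of $\mathrm{val}(T)$ over all $G$-trees with at most $n$ nodes, or $0$ if there are none.

**Lemma 7.** *From $G$ and an alphabet containing its productions, one can compute an mDatalog$(\tau_{GK})$-program $\mathcal P$ with*
$$2\,\mathrm{val}_G(n)\le\mathrm{it}_{\mathcal P}(n)\le2\,\mathrm{val}_G(n)+2 .$$
*In the fixed point of $\mathcal P$ on any tree, every intensional predicate holds at every node.*

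*Proof.* The intensional predicates are $\mathit{Stop}$, and $\mathit{In}_i,\mathit{Out}_i$ for each mode $i$. A first set of rules, with extensional bodies, derives $\mathit{Stop}$ from a wrong root label, a wrong number of children, or a wrong label of a $j$-th child. Further rules express the following, for a node $v$ and its groups in mode $i$.

- If $(v,i)$ is a start, then $\mathit{In}_i(v)$ holds, and $\mathit{Out}_i(v)$ implies $\mathit{Stop}(v)$.
- If there are no groups, $\mathit{In}_i(v)$ implies $\mathit{Out}_i(v)$.
- Otherwise, $\mathit{In}_i(v)$ implies $\mathit{In}_i$ at all children in the first group.
- $\mathit{Out}_i$ at any child in a group implies $\mathit{In}_i$ at all children in the next group. For the last group, it implies $\mathit{Out}_i(v)$.

Finally, for every intensional predicate $X$ and every letter $a$, we add the *flooding rule*
$$X(y)\leftarrow\mathit{Stop}(x),\ \mathbf{label}_a(y).$$

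On a tree that is not a $G$-tree, evaluation ends within two iterations. Consider a $G$-tree $T$, and first ignore flooding. By induction on the height of $v$, if $\mathit{In}_i(v)$ has stage $s$, then $\mathit{Out}_i(v)$ has stage $s+2w_i(v)-1$. Hence the first $\mathit{Stop}$-fact has stage $2\,\mathrm{val}(T)+1$. Flooding completes the fixed point in one more iteration. ∎

### A.2 The three families

By Lemma 7 it suffices to give walk grammars. Every nonterminal below has a leaf production, in addition to those listed.

**(a)** Use one mode and nonterminals $A_0,\dots,A_k$, starting with $A_k$. For $j\ge1$ there is a production $A_j\to(A_j,A_j,A_{j-1})$ with groups $\{1,2\},\{3\}$.

A walk that always takes the smaller of the first two subtrees passes at most $\log n+1$ consecutive $A_j$-nodes. By induction on $j$, it has $O((\log n)^k)$ nodes in total.

Conversely, let $T_0$ be a leaf. Let $T_j$ be a complete binary tree of height $m$ with a copy of $T_{j-1}$ as third child of each inner node. Then $T_k$ has at most $2^{(m+2)k}$ nodes and value at least $m^k$.

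**(b)** Use one mode, one nonterminal, and a production with $ab$ children, divided into $a$ groups of size $b$. Let $r=1/\alpha\ge1$, so that $b=a^{r-1}$. We claim that
$$\lambda(v)\ge\ell(v)^r. \tag{1}$$
This holds at leaves. At an inner node let $x_1,\dots,x_a$ be the minima of $\ell$ in the groups. Induction and convexity give
$$\lambda(v)\ge b\sum_j x_j^r\ge b\,a^{1-r}\Big(\sum_j x_j\Big)^r=\ell(v)^r.$$
Complete trees attain equality in (1), and their sizes grow geometrically. Since $\ell\le w\le2\ell$, the rate is $\Theta(n^\alpha)$.

**(c)** Use modes $1,\dots,k$, one nonterminal, and productions named $1,\dots,k$ with four children each. In mode $i$, production $j$ has

- the single group $\{1,2,3,4\}$ if $i>j$;
- the groups $\{1,2\},\{3,4\}$ if $i=j$;
- no groups if $i<j$, in which case it restarts $i$.

For the lower bound, let $u_0$ be the empty word and $u_j=(u_{j-1}\,j)^Mu_{j-1}$. Take the complete tree whose inner levels spell $u_k$. It has at most $4^{(M+1)^k}$ nodes, and every walk from a start has $2^M$ ends.

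For the upper bound, take a $G$-tree with $n$ nodes and value $N$. At every inner node keep only the smaller subtree from $\{1,2\}$ and the smaller one from $\{3,4\}$. This leaves a binary tree of height $h\le\log n$. Define $\ell'_i$ like $\ell_i$, but for walks inside this binary tree. At each of its starts $(v,i)$ we have $\ell'_i(v)\ge N/(h+1)=:2^M$.

Descend from the root, choosing at a node labeled $j$ the child with the larger $\ell'_j$. This step at most halves $\ell'_j$, and it does not decrease $\ell'_i$ for $i>j$. We obtain a word of length at most $h$. Call the factors obtained by cutting it at all letters greater than $i$ its *$i$-blocks*.

An $i$-block begins at a start for mode $i$ and is followed by a node with $\ell'_i=1$. So it contains the letter $i$ at least $M$ times. If $M\ge1$, induction on $i$ shows that each $i$-block has length at least $M^i$, and hence $M^k\le h$. Therefore $N\le2(\log n+1)\,2^{(\log n)^{1/k}}$. ∎

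## B Hardness: Proof of Theorem 2

Let $\mathcal C$ be a set of trees and let $\#$ be a new letter. Call a tree *legal* if it consists of a nonempty path of $\#$-nodes with one tree from $\mathcal C$ attached at the bottom. Suppose that a nonrecursive program derives a $\mathit{Stop}$-fact exactly on the illegal trees. Add the rules
$$\mathit{Down}(x)\leftarrow\mathbf{root}(x),\qquad\mathit{Down}(y)\leftarrow\mathit{Down}(x),\mathbf{fc}(x,y),$$
and add flooding rules for all intensional predicates.

If $\mathcal C=\emptyset$, the resulting program has a constant rate. Otherwise its rate is $\Omega(n)$, since on a legal tree $\mathit{Down}$ must traverse the $\#$-path. It remains to give sets $\mathcal C$ whose emptiness is hard and whose nonrecursive programs can be built in polynomial time. Defects of the $\#$-path are detected at a node and its children.

**Without descendant.** Acceptance by alternating Turing machines in polynomial space $m$ is EXPTIME-hard [6]. We may assume that each nonhalting configuration has two successors, numbered $0$ and $1$. Let $\mathcal C$ consist of the accepting computation trees on the given input, with each configuration written as a vertical path of $m$ nodes.

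The label of the $j$-th node contains $j$ and the content of cell $j$. It also contains the configuration's state, head position, scanned symbol, and successor number. The last node of a universal, existential, or accepting configuration has two children, one child, or no child, respectively.

An incorrect encoding has one of the following defects:

- a defect visible at a node and its first three children;
- a wrong label in the first configuration;
- a label that does not fit the label $m$ nodes above it.

In the absence of defects of the first kind, a path of $m$ edges uses a second child at most once. So polynomially many nonrecursive $\tau_{GK}$-rules suffice.

**With descendant.** We use the following result of [3] (see [11, Theorem 3]). Given a nondeterministic unranked tree automaton, with horizontal languages presented by NFAs, and a Boolean conjunctive query $q$ over $\mathbf{child},\mathbf{desc}$, it is 2EXPTIME-hard to decide whether all accepted trees satisfy $q$.

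Let $\mathcal C$ consist of the trees that violate $q$, annotated with an accepting run. Each node carries its transition of the tree automaton. Each node other than the top one also carries the transition that its parent's NFA takes on it. Errors in the annotation are detected by rules of constant size.

One more rule derives $\mathit{Stop}$ from the body of $q$. It uses auxiliary predicates to read the original labels and to restrict all variables to nodes not labeled $\#$. Now $\mathcal C=\emptyset$ iff all accepted trees satisfy $q$. ∎

## C The Gap and Membership: Proof of Theorem 3

### C.1 Step (1): From stages to distances

We use two known facts. The first is the TMNF translation applied to a single rule. That translation treats the unary atoms of the body as uninterpreted.

**Fact 8** ([13, Theorem 5.2 and its proof]; for $\mathbf{desc}$, [14, Theorem 6.6] and [10, Appendix E]). *For each rule $r$ of $\mathcal P$ there is a TMNF program over $\tau_{GK}$ and the intensional predicates of $\mathcal P$ with the following property. Its own intensional predicates are fresh, and one of them, $B_r$, defines the values of the head variable for which the body of $r$ holds. This is true on every tree and for every interpretation of the intensional predicates of $\mathcal P$. The program is computable in exponential time, and in polynomial time if $r$ avoids $\mathbf{desc}$.*

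**Fact 9** ([10, Appendix D]). *A Boolean TMNF query on binary trees can be translated in exponential time into an equivalent nondeterministic bottom-up tree automaton (NBTA).*

Let $\mathcal W$ be the union of the programs from Fact 8, with all rules given weight $0$. For each rule $r$ of $\mathcal P$ with head predicate $X$, add the rule $X(x)\leftarrow B_r(x)$ with weight $1$.

The *time* of a fact is the minimum, over its proof trees in $\mathcal W$, of the largest weight of a branch. It is $\infty$ if there is no proof tree. By Fact 8, $B_r(v)$ has time at most $i$ iff the facts of time at most $i$ satisfy the body of $r$ at $v$. By induction on $i$, time and stage coincide on the facts of $\mathcal P$.

A *choice* selects one of the two body atoms for every node and every rule $X(x)\leftarrow Y(x),Z(x)$ of $\mathcal W$. Take a tree $T$ with $n$ nodes, a choice, and one *marked* derivable intensional fact of $\mathcal P$. We encode them by a binary tree $B$ with $2n+1$ nodes: the $\mathbf{fc}/\mathbf{ns}$-tree of $T$, with dummy leaves in place of missing children. The label of a real node records its extensional unary facts, its part of the choice, the mark if present, and which of its children are real.

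Let $L$ be the set of these encodings. The choice is unconstrained, and derivability of the marked fact is a Boolean TMNF query. So Fact 9 yields an NBTA for $L$ in time exponential in the size of $\mathcal W$ and $\Sigma$.

With $B$ we associate a directed graph. Its vertices are the pairs $(v,X)$, where $v$ is a node and $X$ is a unary predicate of $\mathcal W$ or one of two new symbols $\mathit{in},\mathit{out}$. Let $q$ be the number of such $X$. There are four kinds of edges.

- Consider a rule instance on $T$ whose binary atom, if any, is true. It gives an edge, of the rule's weight, from the head to the unary body atom. If there are two such atoms, the chosen one is used.
- For each real child $u$ of $v$ there are edges $(v,\mathit{in})\to(u,\mathit{in})$ and $(u,\mathit{out})\to(v,\mathit{out})$.
- For the marked fact $X(v)$ there is an edge $(v,\mathit{in})\to(v,X)$.
- For each true extensional unary fact $U(v)$ there is an edge $(v,U)\to(v,\mathit{out})$.

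The last three kinds have weight $0$. Let $d(B)$ be the distance from $(\mathrm{root},\mathit{in})$ to $(\mathrm{root},\mathit{out})$.

**Lemma 10.** *We have $1\le d(B)<\infty$ for all $B\in L$, and $\mathrm{it}_{\mathcal P}(n)=\max\{d(B):B\in L,\ |B|\le2n+1\}$, where $\max\emptyset=0$.*

*Proof.* The number $d(B)$ is the distance from the marked fact $f$ to the true extensional facts. It is positive because all edges leaving $f$ have weight $1$. Following the chosen atoms in an optimal proof tree shows $d(B)\le\mathrm{time}(f)$.

Now let the choice always select an atom of larger time. Then each rule edge $g\to g'$ of weight $b$ satisfies $\mathrm{time}(g)\le b+\mathrm{time}(g')$. Summing along a path gives $\mathrm{time}(f)\le d(B)$ for this choice. ∎

### C.2 Step (2): From distances to ranks

**Terms.** A *context* is a binary tree in which one leaf is a hole $\square$. Terms are built from

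- a constant for the dummy leaf;
- the operations $a(\square,\cdot)$ and $a(\cdot,\square)$, which turn a tree into a context with a new root labeled $a$;
- the operation $\circ$, which plugs a tree or a context into a context.

The height of a term is its number of levels. A term of height $h$ denotes a tree or context with at most $2^h$ labeled nodes.

Conversely, every encoding $B$ with $n$ nodes has a term of height $O(\log^2n)$. To see this, follow the larger subtrees from the root to a leaf. This writes $B$ as a composition of at most $n$ factors whose side trees have at most $n/2$ nodes each. Bracket the composition evenly and recurse into the side trees.

**Routes.** A node *owns* the edges among its vertices and the edges between its vertices and those of its children. These edges are determined by its label. The graph of a term $t$ consists of the edges owned by its labeled nodes. Its *ports* are the vertices at the top node and at the hole, if any. For an ordered pair $s$ of ports, let $d_t(s)$ be their distance in this graph. There are at most $K:=4q^2$ such pairs. A pair is *live* if $0<d_t(s)<\infty$.

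Consider the outermost operation of $t$. Its *junctions* are the ports of $t$ and of its arguments; there are at most $3q$. Its *links* are the edges owned by the new node, if any, and the port pairs of the arguments that have finite distance. The *length* of a link is its weight or distance, respectively. Links of positive length are called *segments*. A *route* for $s$ is a path of links from the first to the second port of $s$ that repeats no junction.

The graphs of the arguments meet each other and the new edges only in junctions. Therefore $d_t(s)$ is the least length of a route for $s$.

**The grammar.** A *nonterminal* records the following about a term:

- whether it denotes a tree or a context;
- a state of the NBTA for $L$ at the top node, and one at the hole, if any;
- for each port pair, whether its distance is zero, positive and finite, or infinite.

A *production* is an operation together with nonterminals for its result and arguments. These must agree with the transitions of the NBTA and with the computation of distances by routes. Note that a production determines its segments and routes. A *derivation* is a term annotated with productions. We delete all nonterminals that have no derivation, along with the productions that use them.

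A nonterminal is *initial* if it describes a tree and has an accepting state. The derivations from initial nonterminals are exactly the terms for trees $B\in L$, annotated according to accepting runs. For these, the pair $s_0=((\mathrm{top},\mathit{in}),(\mathrm{top},\mathit{out}))$ is live and $d_t(s_0)=d(B)$. If no initial nonterminal exists, then $\mathrm{it}_{\mathcal P}=0$, so we assume that one does.

**Ranks.** We define the rank $\rho_t(s)$ of a live pair by induction on $t$. A segment that is an edge has rank $0$. A segment that is a pair $s'$ of an argument $t'$ has rank $\rho_{t'}(s')$. The rank of a route is the largest rank of its segments, increased by $1$ if at least two segments have that largest rank. Finally, $\rho_t(s)$ is the least rank of a route for $s$. Every such route has a segment, because $s$ is live.

**Lemma 11.** *If $t$ has height at most $h$ and $s$ is live, then $2^{\rho_t(s)}\le d_t(s)\le(3qh)^{\rho_t(s)}$.*

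*Proof.* The constant has no live pairs, so $h\ge2$. Let $y=3q(h-1)$. By induction, a segment of rank $x$ has length between $2^x$ and $y^x$.

Consider a route of rank $\rho$. It has a segment of rank $\rho$ or two segments of rank $\rho-1$, so its length is at least $2^\rho$. If $\rho=0$, it has just one segment, and its length is $1$. Otherwise it has at most one segment of rank $\rho$ and fewer than $3q$ others, all of smaller rank. Its length is then at most $y^\rho+3qy^{\rho-1}\le(y+3q)^\rho$. Minimising over routes gives both bounds. ∎

### C.3 Step (3): A game for bounded rank

A *table* for a production is a set $\Delta$ of triples $(s,b,e)$. Here $s$ is a live pair of the result, $b\in\{0,1\}$ is the triple's *weight*, and $e$ is a segment. We require that, for every live $s$, every route for $s$ contains

- a segment $e$ with $(s,0,e)\in\Delta$, or
- two distinct segments $e,e'$ with $(s,1,e),(s,1,e')\in\Delta$.

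The set of all triples is always a table.

Suppose that each node of a derivation is equipped with a table. A *thread* from $s$ is a sequence of triples from the tables along a downward path from the root. Its first triple starts in $s$, each further triple starts in the pair where the preceding one ended, and the last triple ends in an edge.

**Lemma 12.** *Let $s$ be a live pair of a derivation $t$.*

- *(i) For every assignment of tables, some thread from $s$ has total weight at most $\rho_t(s)$.*
- *(ii) For some assignment of tables, every thread from $s$ has total weight at least $\rho_t(s)$.*

*Proof.* (i) Take a route of rank $\rho_t(s)$. All its segments have rank at most $\rho_t(s)$, and of any two of them, one has smaller rank. So the table has a triple $(s,b,e)$ with $b+\mathrm{rank}(e)\le\rho_t(s)$. Stop if $e$ is an edge, and otherwise continue by induction.

(ii) At each subterm $t'$, take all triples $(s',b,e)$ with $\rho_{t'}(s')\le b+\mathrm{rank}(e)$. This is a table, because every route for $s'$ has rank at least $\rho_{t'}(s')$. Now sum these inequalities along a thread. ∎

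**The game.** The players are called Builder and Tracker. A position $(A,S)$ consists of a nonterminal $A$ and a nonempty set $S$ of its live pairs. Builder first selects an initial nonterminal, with $S=\{s_0\}$. A round proceeds as follows.

1. Builder selects a production for $A$ and a table $\Delta$. If a triple of $\Delta$ leads from $S$ to an edge, Tracker wins.
2. Otherwise, Tracker selects an argument, with nonterminal $A'$, and a nonempty set $S'$ of its live pairs. For each $s'\in S'$ he selects one triple of $\Delta$ leading from $S$ to $s'$. The next position is $(A',S')$.

Both players always have a move. The triples selected by Tracker form a weighted forest with levels $S_0,S_1,\dots$, in which every element of $S_{i+1}$ has one parent in $S_i$. Builder wins an infinite play iff this forest has a path of infinite weight.

The winning condition is recognised by a Büchi automaton with $O(K)$ states that guesses the path. By [17], it has an equivalent deterministic parity automaton with $2^{O(K\log K)}$ states and $O(K)$ priorities. Parity games are positionally determined, and those with $N$ positions and $d$ priorities can be solved in time $N^{O(d)}$ [19].

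All nonterminals, productions, routes, and tables can be listed in time exponential in the size of $\mathcal W$ and $\Sigma$. Hence the winner can be determined within such a bound. Moreover, the winner has a finite-memory strategy. We fix one, call a position together with a memory state a *configuration*, and let $C$ be the number of configurations.

**Lemma 13.** *If Tracker wins, then $\rho_t(s_0)\le CK+1$ for every derivation $t$ from an initial nonterminal.*

*Proof.* Let Builder play according to $t$ and the tables of Lemma 12(ii). Since $t$ is finite, the play ends with a triple that leads to an edge. Together with a path of the forest, this triple forms a thread of weight at least $\rho_t(s_0)$.

Suppose that the path has more than $CK$ triples of weight $1$. Then two of them start in the same pair and in the same configuration. Builder can repeat forever her moves from the first of these two rounds up to just before the second. This produces a path of infinite weight against Tracker's winning strategy, a contradiction. ∎

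### C.4 Step (4): Witnesses of polynomial height

**Lemma 14.** *Suppose that Builder wins, and let $c=4KC2^K$ and $M\ge1$. A finite play that follows her strategy, and in which all forest paths have weight less than $M$, has fewer than $(cM)^K$ rounds.*

*Proof.* The *width* of an interval $[i,j]$ of levels is the number of elements of $S_i$ that have a descendant in $S_j$. It lies between $1$ and $K$. We show that every interval of length $l\ge cM$ contains an interval of length at least $l/(cM)$ with strictly larger width. This cannot happen $K$ times in succession, so the lemma follows.

For $x\in[i,j]$, let $U_x$ be the set of elements of $S_x$ with a descendant in $S_j$. Then $|U_x|\ge|U_i|$, and $|U_i|$ is the width of $[i,j]$.

Call a round *bad* if one of the paths ending in $S_j$ has weight $1$ in that round. There are at most $K$ such paths, so fewer than $KM$ rounds are bad. Hence some subinterval of length at least $l/(KM)-1\ge l/(2KM)$ has no bad round. Choose $C2^K+1$ levels in it, at mutual distances at least $l/(cM)$. Two of them, $x<y$, have the same configuration and satisfy $U_x=U_y=:U$.

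Every element of $U$ at level $x$ has a descendant in $S_y$. Suppose that no other element of $S_x$ has one. Let Tracker repeat forever his moves between the levels $x$ and $y$. The resulting play follows Builder's strategy.

At each boundary between repetitions, an infinite path is at an element with a descendant at the next boundary, and hence at an element of $U$. So within each repetition it is a copy of a path from level $x$ to $U_y$. Such a path has weight $0$, since it extends to $S_j$ and none of its rounds is bad. Thus Builder loses this play, a contradiction.

Therefore the width of $[x,y]$ exceeds $|U|\ge|U_i|$. ∎

**Lemma 15.** *If Builder wins, then for every $M\ge1$ there is a derivation $t$ from an initial nonterminal with height $O(M^K)$ and $\rho_t(s_0)\ge M$.*

*Proof.* We construct $t$ and its tables from the root downwards, playing against Builder's strategy along each branch. The invariant is as follows: $S$ consists of all pairs at the current node that can be reached from $s_0$ by a sequence of triples of total weight less than $M$, and the forest path to each of them is a lightest such sequence.

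At the current node, Builder's strategy supplies a production and a table. For each argument, let $S'$ be the set of its pairs that are reachable with weight less than $M$.

- If $S'\neq\emptyset$, Tracker selects $S'$ and, for each of its elements, the last triple of a lightest sequence. This preserves the invariant, and we continue at this argument.
- If $S'=\emptyset$, we insert a fixed derivation for the argument's nonterminal, with arbitrary tables.

By Lemma 14, the construction terminates with height $O(M^K)$.

A thread from $s_0$ of weight less than $M$ would stay inside the sets $S$. Its last triple would lead from $S$ to an edge, so Tracker would win. Hence there is no such thread, and Lemma 12(i) gives $\rho_t(s_0)\ge M$. ∎

### C.5 Finishing the proofs

**Proof of Theorem 3.** Suppose that Tracker wins. Applying Lemmas 10, 11, and 13 to terms of height $O(\log^2n)$ gives
$$\mathrm{it}_{\mathcal P}(n)=O\big((\log n)^{2(CK+1)}\big).$$

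Suppose that Builder wins. Lemmas 10, 11, and 15 give a constant $c'$ with $\mathrm{it}_{\mathcal P}(2^{c'M^K})\ge2^M$ for all $M\ge1$. Since $\mathrm{it}_{\mathcal P}$ is nondecreasing, (b) holds for every $0<\varepsilon<1/K$.

The winner is found in time exponential in the size of $\mathcal W$ and $\Sigma$. By Fact 8, $\mathcal W$ has polynomial size without $\mathbf{desc}$, and at most exponential size with it. ∎

**Proof of Corollary 4.** A program for unordered trees has the same stages on every ordering of a tree. This gives the first claim.

For the second claim, we only need a substitute for Fact 8. By positivity, $\varphi_i(\bar X,x)$ is equivalent to $\exists\bar Y\subseteq\bar X\ \varphi_i(\bar Y,x)$. Take a bottom-up automaton for $\varphi_i(\bar Y,x)$ on $\mathbf{fc}/\mathbf{ns}$-trees. For each state, use two predicates:

- one says that the state is reachable at the current node, for some choice of $\bar Y\subseteq\bar X$ in its subtree and with $x$ outside that subtree;
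- the other says that this state at the current node leads to acceptance, for some choice of $\bar Y\subseteq\bar X$ outside its subtree and with $x$ inside.

These predicates, and from them the nodes $x$ satisfying $\varphi_i$, are defined by monadic datalog rules that follow the transitions. A transition that puts a node into $Y_j$ contributes the body atom $X_j$, and no negated atom is needed. Converting these rules to TMNF gives the required program. ∎

## D Undecidability: Proof of Theorem 5

Fix an integer $p\ge11$. We reduce from Post's correspondence problem (PCP). An instance is a list of pairs $(u_j,v_j)$ of words over $\{1,2\}$. A solution is a nonempty sequence $j_1,\dots,j_m$ with $u_{j_1}\cdots u_{j_m}=v_{j_1}\cdots v_{j_m}$.

### D.1 A counter machine that tolerates errors

We use five integer counters $X,Y,U,E,H$, all initially $0$. The instructions are $\mathsf{inc}\,c$, $\mathsf{dec}\,c$, and $\mathsf{zero}\,c$, for each counter $c$, and $\mathsf{gain}$. The last two kinds change no counter. A word of instructions is *$\theta$-accurate* if $|c|\le\theta$ holds at every *test* $\mathsf{zero}\,c$.

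**Lemma 16.** *From a PCP instance and an integer $\gamma\ge1$, one can compute a regular language $R$ of instruction words with the following properties.*

- *(i) Every word in $R$ has at least one gain, and all gains precede all tests.*
- *(ii) If the instance has a solution, there is a constant $J$ such that, for every $g\ge1$, some $0$-accurate word in $R$ has $g$ gains, has $J$ tests, and ends with all counters $0$.*
- *(iii) If some word in $R$ with $g$ gains is $\gamma g$-accurate, the instance has a solution.*

*Proof.* Let $[u]$ be the value of $u$ as a ternary numeral. This map is injective on $\{1,2\}^*$. Following the usual linear encoding of PCP [16], let
$$F_j(X,Y,U,E)=\big(3^{|u_j|}X+[u_j]U,\ \ 3^{|v_j|}Y+[v_j]U,\ \ U,\ \ DE\big).$$
Here $D\ge2$ is an integer large enough that each $F_j$ has operator norm $D$ with respect to the maximum norm.

Let $\mathsf{add}_{j,c}$ be a word of increments that adds the column of $F_j$ belonging to counter $c$. A *$j$-block* is a concatenation, for $c=X,Y,U,E$ in this order, of words from
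$$(\mathsf{dec}\,c\ \ \mathsf{inc}\,H)^*\ \ \mathsf{zero}\,c\ \ (\mathsf{dec}\,H\ \ \mathsf{add}_{j,c})^*\ \ \mathsf{zero}\,H .$$
A word of $R$ consists of

1. a prefix from $(\mathsf{gain}\ (\mathsf{inc}\,E)^{37\gamma})^+\,(\mathsf{inc}\,U)^*$;
2. one or more blocks, say with indices $j_1,\dots,j_m$;
3. a word from $(\mathsf{dec}\,X\ \mathsf{dec}\,Y)^*(\mathsf{dec}\,U\ \mathsf{dec}\,E)^*(\mathsf{dec}\,U)^*$, followed by tests of $X,Y,U,E$.

Property (i) is clear. Let $\kappa$ be the value of $U$ after the prefix, and let $u=u_{j_1}\cdots u_{j_m}$ and $v=v_{j_1}\cdots v_{j_m}$. A $j$-block with exact tests applies $F_j$. So with exact tests, the counters $(X,Y,U,E)$ after the blocks are
$$\big(\kappa[u],\ \kappa[v],\ \kappa,\ 37\gamma gD^m\big). \tag{2}$$
For (ii), take a solution and let $\kappa=37\gamma gD^m$.

For (iii), let $\theta=\gamma g$. When the turn of $c$ comes in a $j$-block, $c$ still has its value from the beginning of the block, and $|H|\le\theta$. The two tests ensure that the number of iterations of the second loop differs from this value of $c$ by at most $3\theta$. The first loop leaves a remainder of absolute value at most $\theta$ in $c$. Hence the block applies $F_j$ with an error of norm at most $\theta+3D\theta\le4D\theta$.

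After $m$ blocks, the counters therefore differ from (2) by at most
$$4D\theta\,(1+D+\dots+D^{m-1})\le8\theta D^m .$$
The final tests imply that, at this point, $|X-Y|\le2\theta$ and $U\ge E-2\theta$. Consequently,
$$\kappa\,\big|[u]-[v]\big|\le18\,\theta D^m\qquad\text{and}\qquad\kappa\ge37\,\theta D^m-18\,\theta D^m=19\,\theta D^m .$$
This forces $[u]=[v]$, and so $u=v$. ∎

### D.2 The walk grammar

Let $R$ be given by Lemma 16 for $\gamma=5p$. Our walk grammar $G$ has ten modes, $c^+$ and $c^-$ for each counter $c$, and it has no restarts.

A *gauge* is a tree of the grammar from A.2(b) with $a=2$ and $b=2^{p-1}$, using the same groups in all modes. By (1), gauges satisfy $\lambda\ge\ell_i^{\,p}$. The complete gauge of height $h$ has $\ell_i=2^h$ and $\lambda=2^{ph}$.

All nodes outside gauges are *main* nodes. An inner main node has two children and is of one of three kinds.

| Kind | Children | Groups |
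|---|---|---|
| $\mathsf{pad}$ | main, main | $\{1,2\}$ in every mode |
| $\mathsf{split}_i$ | main, main | $\{1\},\{2\}$ in mode $i$; $\{1,2\}$ in the other modes |
| $\mathsf{test}_i$ | main, gauge | $\{1,2\}$ in mode $i$; $\{1\}$ in the other modes |

We translate each instruction into a fixed word of node kinds.

- $\mathsf{gain}$: each of the ten splits once, followed by pads up to length $p-1$.
- $\mathsf{inc}\,c$: $\mathsf{split}_{c^+}$ three times, $\mathsf{split}_{c^-}$ once, and every other split twice, followed by pads up to length $2p$.
- $\mathsf{dec}\,c$: the same, with $c^+$ and $c^-$ exchanged.
- $\mathsf{zero}\,c$: first $\mathsf{test}_{c^+}\,\mathsf{test}_{c^-}$, then every split twice, followed by pads up to total length $2p+2$.

Take an NFA for $R$ with one initial state, and replace each transition by a path that spells its translation. The states of the resulting NFA are the main nonterminals, and the initial state is the start nonterminal. Each transition gives a production whose main children carry the target state. Each accepting state has a leaf production. Thus every *main branch*, from the root to a main leaf, spells the translation of a word in $R$. Different branches may spell different words.

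For a main node $v$, let $t(v)$ be the number of pads and splits strictly above $v$, and let $t_i(v)$ be the number of $\mathsf{split}_i$-nodes among them. Define
$$z_i(v)=p\,t_i(v)-t(v).$$
At instruction boundaries and at test nodes, the translation ensures that
$$z_{c^\pm}(v)=g\pm p\,c, \tag{3}$$
where $g$ is the number of gains so far and $c$ stands for the current value of the counter.

**Lemma 17.** *If the instance has a solution, then $\mathrm{val}_G(n)$ is not $O(n^{1/p})$.*

*Proof.* For $g\ge1$, let all main branches spell the word from Lemma 16(ii). At the main leaves, (3) gives $z_i=g$ for every $i$. So all $t_i$ have the same value $h$ there, and the number of main leaves is $2^{ph-g}$.

At each $\mathsf{test}_i$-node $v$, attach the complete gauge of height $h-t_i(v)$. By induction from the leaves, $\ell_i(v)=2^{h-t_i(v)}$ for all main nodes $v$ and all modes $i$. The tree therefore has value at least $2^h$.

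All tests are exact. So the gauges attached at the level of a $\mathsf{test}_i$-node $v$ have altogether
$$2^{t(v)}\cdot2^{p(h-t_i(v))}=2^{ph-z_i(v)}=2^{ph-g}$$
leaves. There are $2J$ such levels, and every inner node has at least two children. Hence the tree has $n\le2(2J+1)\,2^{ph-g}$ nodes. It follows that $\mathrm{val}_G(n)^p/n\ge2^g/(4J+2)$, which is unbounded as $g$ grows. ∎

### D.3 Finding an accurate branch

For a main node $v$ of an arbitrary $G$-tree, let
$$y_i(v)=p\log\ell_i(v)-\log\lambda(v)+z_i(v).$$
Call $\beta\in\mathbb R^{10}$ *admissible* if all $\beta_i\ge1$ and $\sum_i\beta_i=p$. For such $\beta$, let
$$\Phi_\beta(v)=2^{-\sum_i\beta_iy_i(v)/p^2}.$$

**Lemma 18.** *Let $\mathcal B$ be a finite set of admissible vectors. Every inner main node $v$ has a main child $u$ with $\sum_{\beta\in\mathcal B}\Phi_\beta(u)\le\sum_{\beta\in\mathcal B}\Phi_\beta(v)$.*

*Proof.* At a test node, take the main child. At a pad, take the child with fewer leaves. In both cases no $y_i$ decreases.

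Now let $v$ be a $\mathsf{split}_i$-node. For each child $u$, let $\sigma_u=\lambda(u)/\lambda(v)$ and $\delta_u=\ell_i(u)/\ell_i(v)$. Then $\sum_u\sigma_u=\sum_u\delta_u=1$. When we pass from $v$ to $u$, the value $y_i$ changes by $p\log(2\delta_u)-\log(2\sigma_u)$, and every other $y_j$ changes by at least $-\log(2\sigma_u)$. Hence
$$\Phi_\beta(u)\le\Phi_\beta(v)\,(2\sigma_u)^{1/p}(2\delta_u)^{-\beta_i/p}.$$
We apply the inequality of weighted arithmetic and geometric means, with the nonnegative weights $\frac1p$, $1-\frac{\beta_i}p$, and $\frac{\beta_i-1}p$. This gives
$$\sum_u\delta_u\frac{\Phi_\beta(u)}{\Phi_\beta(v)}\le\frac12\sum_u(2\sigma_u)^{1/p}(2\delta_u)^{1-\beta_i/p}\le\frac12\sum_u\Big(\frac{2\sigma_u}p+\Big(1-\frac{\beta_i}p\Big)2\delta_u+\frac{\beta_i-1}p\Big)=1 .$$
The numbers $\delta_u$ do not depend on $\beta$. Multiplying by $\Phi_\beta(v)$ and summing over $\mathcal B$ shows that one of the two children is as required. ∎

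**Lemma 19.** *If the instance has no solution, then $\mathrm{val}_G(n)=O(n^{1/p})$.*

*Proof.* Suppose that some $G$-tree satisfies $\ell_i(\mathrm{root})^p\ge\lambda(\mathrm{root})$ for all $i$. Then all $y_i(\mathrm{root})\ge0$, so $\Phi_\beta(\mathrm{root})\le1$ for every admissible $\beta$.

For each mode $j$, let $\beta^j$ have entry $p-9$ at position $j$ and entry $1$ elsewhere. Lemma 18 yields a main branch along which $\sum_j\Phi_{\beta^j}\le10$. For all nodes $v$ on this branch and all modes $j$, we obtain
$$\sum_iy_i(v)+(p-10)\,y_j(v)\ \ge\ -p^2\log10\ \ge\ -4p^2. \tag{4}$$

Let $g\ge1$ be the number of gains on the branch, and let $v$ be a $\mathsf{test}_j$-node on it. We bound both terms on the left of (4) from above.

- The gauge child $u$ of $v$ gives $\lambda(v)\ge\lambda(u)\ge\ell_j(u)^p\ge\ell_j(v)^p$. Hence $y_j(v)\le z_j(v)$.
- Apply Lemma 18 repeatedly from $v$, now with the single vector $(p/10,\dots,p/10)$. This leads to a main leaf $v'$ with $\sum_iy_i(v)\le\sum_iy_i(v')=\sum_iz_i(v')$. No gain follows a test, so by (3) the last sum equals $10g$.

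Thus (4) gives $(p-10)\,z_j(v)\ge-4p^2-10g$. Since $p\ge11$, it follows that $z_j(v)\ge-4p^2-10g$.

Each instruction $\mathsf{zero}\,c$ has a test node for $c^+$ and one for $c^-$. So (3) yields $p|c|\le4p^2+11g$, and hence $|c|\le4p+g\le5pg$. The word on the branch is therefore $\gamma g$-accurate. By Lemma 16(iii) the instance has a solution, a contradiction.

Consequently, every $G$-tree with $n$ nodes has, for some $i$, an $i$-walk from the root with fewer than $n^{1/p}$ ends. The translation of each instruction has length at most $2p+2$ and contains $\mathsf{split}_i$, and walks branch at every inner node of a gauge. So the nonbranching paths of this walk have length $O(p)$, and the walk has $O(n^{1/p})$ nodes. ∎

### D.4 Finishing the proofs

**Proof of Theorem 5.** Let $\mathcal P$ be the program that Lemma 7 computes from $G$. By Lemmas 17 and 19, $\mathrm{it}_{\mathcal P}(n)=O(n^{1/p})$ holds iff the PCP instance has no solution. ∎

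**Proof of Corollary 6.** Apply Lemma 7, over a common alphabet, to $G$ and to the grammar of gauges. This gives programs $\mathcal P_1$ and $\mathcal P_2$, where $\mathrm{it}_{\mathcal P_2}(n)=\Theta(n^{1/p})$. With query predicate $\mathit{Stop}$, both select every node of every tree, so the two queries are equivalent. Finally, $\mathrm{it}_{\mathcal P_1}=O(\mathrm{it}_{\mathcal P_2})$ holds iff the PCP instance has no solution. ∎
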